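# A Short Proof for Approximating the Best-Fit Tree Under $L_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harb, Kannan and McGregor showed that the ultrametric closest in $L_p$ norm to an $n\times n$ distance matrix with $k$ distinct distances can be approximated within a factor $O(\min\{n^{1/p},(k\log n)^{1/p}\})$. We give a short, self-contained proof, which yields the stronger factor $O((\log n)^{1/p})$. The algorithm greedily widens the distances into intervals and then builds the tree by merging densely connected clusters. It uses no linear program, minimum cut or correlation clustering routine. By the usual reduction, the same factor holds for tree metrics.

## 1 Introduction

A common way to reconstruct the evolutionary history of $n$ species is to estimate their pairwise distances and look for a tree that reproduces them. Measured distances seldom agree with any tree exactly. One therefore asks for the tree $T$ whose distances are closest to the measured matrix $M$ in the $L_p$ norm. This is NP-hard for $p=1,2$ [2]. For $p=\infty$, the best ultrametric can be found exactly [3], and the best tree metric within a factor 3 [4].

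The first guarantee for the general problem with finite $p$ was the factor $O(\min\{n^{1/p},(k\log n)^{1/p}\})$ of Harb, Kannan and McGregor [1]. In this paper we derive their theorem from an elementary counting argument.

### 1.1 Our Results

For every $1\le p<\infty$ we prove the following. The hidden constants do not depend on $p$.

- A deterministic polynomial-time algorithm finds an ultrametric whose $L_p$-error is $O((\log n)^{1/p})$ times the optimum. As in [1], each output distance may be given a lower bound.
- The same factor is achievable for additive (tree) metrics.

Since $\log n\le\min\{n,k\log n\}$, this contains the main theorem of [1]. The explicit factors stated there, $n$ for $p=1$ and $2n^{1/p}$ for larger $p$, follow from the first step of our algorithm.

### 1.2 Related Work

Ma *et al.* [5] obtained the factor $O(n^{1/p})$ when distances may not contract. The proof in [1] combines two algorithms. One is based on minimum cuts. The other calls the weighted correlation clustering algorithm of [6], which solves a linear program and rounds it by region growing.

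Ailon and Charikar [7] round a hierarchical linear program by a more refined region growing argument. Their factor $O((\log n\log\log n)^{1/p})$ is, to our knowledge, the best previously known for $1<p<\infty$. For $p=1$, Cohen-Addad *et al.* [8] and An *et al.* [9] obtain a constant factor from the same linear program, with considerably longer analyses.

Our proof borrows several ideas. Fitting an ultrametric between lower and upper bounds goes back to [3]. Our first step is the local ratio method [10] in the greedy form of [11]. Veldt [12] similarly covers only short obstructions before rounding, for correlation clustering. Our second step uses Awerbuch's ball growing [13], repeated over geometric scales as in [14]. Merging densely connected clusters appears in [15], majority subsets of clusters in [8], and the charging of a top-down split to the pairs it separates in [16]. Claim 2 below is a "good-$\lambda$" inequality in the style of [17].

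## 2 Preliminaries

Let $n\ge2$, and regard pairs of points as the edges of the complete graph on $[n]$. As in [1], the input $M$ assigns a positive integer $m_e$ to each edge $e$ and need not satisfy the triangle inequality. The error of a metric $T=(t_e)$ is
$$\|T-M\|_p=\Big(\sum_e|t_e-m_e|^p\Big)^{1/p}.$$
The metric $T$ is an *ultrametric* if $t_{xy}\le\max\{t_{xz},t_{zy}\}$ for all $x,y,z$. Equivalently, $t_e\le\max_{f\in P}t_f$ for every path $P$ joining the ends of $e$.

The input may also specify positive integer lower bounds $\lambda_e$ (rational bounds are handled by scaling). An ultrametric is *admissible* if $t_e\ge\lambda_e$ for all $e$, and $T_{\rm OPT}$ denotes an admissible ultrametric of least error. If no bounds are given we put $\lambda_e=1$. This loses nothing, because replacing each $t_e$ by $\max\{t_e,1\}$ gives an ultrametric with no larger error.

Logarithms are to base 2, and $x_+=\max\{x,0\}$. In running times we count taking a $p$th power or root as one operation.

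**Consistent Intervals.** We call integers $(a_e,b_e)$ *$L$-consistent* if
$$a_e\le\max_{f\in P}b_f\tag{1}$$
for every edge $e$ and every path $P$ of at most $L$ edges joining the ends of $e$. The path $P=\{e\}$ is allowed, so $a_e\le b_e$. If an ultrametric has $t_e\in[a_e,b_e]$ for all $e$, then (1) holds for paths of every length. We will show that paths of logarithmic length suffice for an approximate converse.

## 3 Main Results

The algorithm first finds narrow consistent intervals around the input distances, and then turns them into an ultrametric. It is convenient to compare with an integer solution. The following observation plays the role of [1, Lemma 1].

**Lemma 1.** *There is an admissible ultrametric $U=(u_e)$ with integer distances such that $\|U-M\|_p\le2\|T_{\rm OPT}-M\|_p$. For $p=1$ the factor 2 can be dropped.*

*Proof.* Round each distance of $T_{\rm OPT}$ to the nearest integer. Rounding is monotone, so the result is an admissible ultrametric. Since $m_e$ is an integer, each distance moves by at most its own error.

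For $p=1$, round instead by $x\mapsto\lfloor x+\xi\rfloor$, with a single $\xi$ uniform in $[0,1)$. Each distance keeps its mean and does not cross $m_e$. The expected error is thus unchanged, and some $\xi$ does at least as well. ∎

### 3.1 Algorithm 1: Finding the Intervals

Each edge holds a budget $y_e\ge0$, which determines its interval through
$$z_e=\lfloor y_e^{1/p}\rfloor,\qquad a_e=\max\{\lambda_e,\,m_e-z_e\},\qquad b_e=m_e+z_e .$$

> **Algorithm** *Widen*$(L)$
> 1. Set every budget to 0.
> 2. While some edge $e$ and path $P$ of at most $L$ edges violate (1), raise the budgets of all edges of $P\cup\{e\}$ at unit rate until (1) holds for $e$ and $P$.

**Fig. 1.** Algorithm 1

**Theorem 1.** *Algorithm 1 finds $L$-consistent intervals in polynomial time, and*
$$\|z\|_p\le(L+1)^{1/p}\,\|U-M\|_p .$$

*Proof.* Suppose $e$ and $P$ violate (1). Since $U$ is an ultrametric, some $f\in P\cup\{e\}$ has $u_f\notin[a_f,b_f]$. Since $U$ is admissible and integral, $|u_f-m_f|\ge z_f+1$, and so $y_f<|u_f-m_f|^p$. Hence
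$$\sum_f\min\{y_f,\ |u_f-m_f|^p\}$$
grows at rate at least 1, while $\sum_f y_f$ grows at rate at most $L+1$. It follows that $\|z\|_p^p\le\sum_fy_f\le(L+1)\|U-M\|_p^p$.

A violating path for $e$ is found by breadth-first search among the edges $f$ with $b_f<a_e$, and the end of an iteration by binary search. Each iteration makes some inequality $a_e\le b_f$ true for the first time, and it then stays true. So there are at most $n^4$ iterations. ∎

**Remark.** Take $L=n-1$, and let $t_e=\min_P\max_{f\in P}b_f$ over all paths $P$ joining the ends of $e$. This is an ultrametric with $a_e\le t_e\le b_e$, so it is admissible and has error at most $\|z\|_p$. By Lemma 1 we obtain the factors $2n^{1/p}$, and $n$ for $p=1$, of [1, Theorem 3].

### 3.2 Algorithm 2: Building the Tree

From now on let
$$K=16^p,\qquad L=\lceil25K\log n\rceil .$$
The tree is built from the root down. A set $V$ is split at distance $h$, the largest $a_e$ inside it. Separating the ends of an edge is costly when $b_e$ is far below $h$. We therefore form the parts by merging along such edges, beginning with those farthest below. See Fig. 2, where the size of a set is always its number of points. The first call is *Split*$([n])$.

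> **Algorithm** *Split*$(V)$
> 1. Let $h=\max_{e\subseteq V}a_e$. Make each point of $V$ a cluster.
> 2. For $s=2^{\lfloor\log h\rfloor},\dots,2,1,\frac12$, perform *stage* $s$. Call two of the existing clusters *adjacent* if more than $7/8$ of the edges between them have $b_e\le h-s$. Mark these clusters unused, and repeat the following until all are used.
>    - Let $S_0$ be a largest unused cluster.
>    - For $i=1,2,\dots$, obtain $S_i$ from $S_{i-1}$ by adding every unused cluster adjacent to a cluster in $S_{i-1}$. Stop at the first index $r\ge1$ with $|S_r|\le(1+1/K)|S_{r-1}|$.
>    - Mark the clusters in $S_r$ used. At the end of the stage they are replaced by the single cluster $S_r$.
> 3. Set $t_e=h$ for every edge between two different clusters.
> 4. Call *Split* on each cluster with at least two points.

**Fig. 2.** Algorithm 2

**Theorem 2.** *Given $L$-consistent positive integers $(a_e,b_e)$, Algorithm 2 finds in polynomial time an ultrametric $T$ with $t_e\ge a_e$ for all $e$ and*
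$$\|T-a\|_p\le130\,\|b-a\|_p .$$

*Proof.* Fix a call *Split*$(V)$. Let $G_s$ be the graph on $V$ whose edges are those with $b_e\le h-s$, so that $G_{2s}\subseteq G_s$. Write $\mathcal P_{2s}$ and $\mathcal P_s$ for the partitions of $V$ before and after stage $s$. We first show that clusters have small diameter.

**Claim 1:** *If $v\in A\in\mathcal P_s$, then there is a set $X\subseteq A$ with $|X|>|A|/2$ whose points are all within $6K\log|X|$ steps of $v$ in $G_s$.*

For the initial singletons take $X=\{v\}$. Now let $X$ serve for $v\in A\in\mathcal P_{2s}$, and let $S=S_r$ be the cluster of $\mathcal P_s$ containing $A$. If $|X|>|S|/2$, we keep $X$. So assume $|X|\le|S|/2$, which implies $S\ne A$.

If $B$ and $B'$ are adjacent clusters, then any majority of $B$ has more than $3/4$ of $B'$ among its neighbors in $G_s$. Otherwise more than $1/8$ of the edges between $B$ and $B'$ would be missing from $G_s$. Every old cluster in $S$, including $A$ itself, can be reached from $A$ by a walk of between 1 and $2r$ adjacencies. Hence the set $X'$ of points of $S$ within $2r$ steps of $X$ has $|X'|>\frac34|S|$.

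Put $q=|X'|/|X|>3/2$. By the stopping rule, and because $|X|\le|A|\le|S_0|$,
$$2^{(r-1)/K}\le(1+1/K)^{r-1}\le\frac{|S|}{|S_0|}\le\frac43\,q\le q^2 .$$
Thus $r\le1+2K\log q\le3K\log q$. Every point of $X'$ is therefore within $6K\log|X|+2r\le6K\log|X'|$ steps of $v$, which proves the claim.

Two majorities of a cluster intersect, so any two points of a cluster of $\mathcal P_s$ are within $12K\log n$ steps in $G_s$. Since $24K\log n+1\le L$, consistency gives:

> $(*)$ If the ends of $e$ lie in one cluster of $\mathcal P_s$, or in two clusters of $\mathcal P_s$ joined by an edge of $G_s$, then $a_e\le h-s$.

Let $F$ be the set of edges assigned in line 3 of this call. Write $N(\cdot)$ for the number of edges of $F$ that satisfy a condition.

**Claim 2:** *For every stage $s$,*
$$N(h-b_e\ge2s)\ \le\ 8\,N(b_e-a_e\ge s)+\frac1K\,N(h-a_e\ge s).$$

Call the set of all edges between two clusters of a partition a *block*. Clusters only merge, so a block that meets $F$ is contained in $F$. An edge $e$ counted on the left belongs to $G_{2s}$ and joins two different clusters $A,B\in\mathcal P_{2s}$. There are two cases.

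- *$A$ and $B$ are not adjacent in stage $s$.* By $(*)$ for $\mathcal P_{2s}$, all edges $f$ of their block have $a_f\le h-2s$. At least $1/8$ of them have $b_f>h-s$, and hence $b_f-a_f\ge s$. So all such blocks together contain at most $8N(b_e-a_e\ge s)$ edges.
- *$A$ and $B$ are adjacent in stage $s$.* As $e\in F$, they go to different clusters $S\supseteq A$ and $S'\supseteq B$ of $\mathcal P_s$. Say $S=S_r$ was formed first. Then $A\subseteq S_r\setminus S_{r-1}$, since otherwise $B$ would have joined $S$. This last layer has at most $|S|/K$ points, so the edges of this case make up at most a $1/K$ fraction of the block between $S$ and $S'$. By $(*)$, all edges $f$ of that block have $h-a_f\ge s$. So this case accounts for at most $N(h-a_e\ge s)/K$ edges.

This proves the claim.

We now sum over the stages, writing $\|\cdot\|$ for the $L_p$ norm on $F$. If the integer $h-b_e$ is positive, it lies in $[2s,4s)$ for some stage $s$. Also $\sum_{s\le x}s^p\le2x^p$ for every $x\ge0$, because the stages are distinct powers of two. Claim 2 therefore gives
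$$\|(h-b)_+\|^p\le\sum_s(4s)^p\,N(h-b_e\ge2s)\le2\cdot4^p\Big(8\,\|b-a\|^p+\frac{\|h-a\|^p}{16^p}\Big).$$
Taking $p$th roots, $\|(h-b)_+\|\le64\|b-a\|+\frac12\|h-a\|$. Since $0\le h-a_e\le(h-b_e)_++(b_e-a_e)$, we get $\|h-a\|\le65\|b-a\|+\frac12\|h-a\|$, that is,
$$\|h-a\|\le130\,\|b-a\|.\tag{2}$$

By $(*)$ with $s=\frac12$, an edge with $a_e=h$ belongs to $F$. Each call thus splits its set, and there are fewer than $n$ calls, each taking polynomial time. The value of $h$ does not increase down the recursion, so $T$ is an ultrametric, and $t_e\ge a_e$ by the choice of $h$. Finally, each edge belongs to $F$ in exactly one call. Adding the $p$th powers of (2) over all calls completes the proof. ∎

Running the two algorithms in turn gives the main theorem.

**Theorem 3.** *For every $1\le p<\infty$, one can find in polynomial time an admissible ultrametric $T$ with*
$$\|T-M\|_p\le O\big((\log n)^{1/p}\big)\,\|T_{\rm OPT}-M\|_p ,$$
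*where the hidden constant is absolute. In particular, the factor is $O(\min\{n^{1/p},(k\log n)^{1/p}\})$.*

*Proof.* The output satisfies $t_e\ge a_e\ge\lambda_e$. Since $m_e-z_e\le a_e\le b_e=m_e+z_e$, Theorem 2, Theorem 1 and Lemma 1 give
$$\|T-M\|_p\le130\|b-a\|_p+\|a-M\|_p\le261\|z\|_p\le522\,(L+1)^{1/p}\,\|T_{\rm OPT}-M\|_p .$$
Moreover $(L+1)^{1/p}\le(26K\log n)^{1/p}=16\,(26\log n)^{1/p}$. ∎

**Remark.** A separate result of [1] gives the factor $O(\log^2n)$ for a different objective, $\sum_e\max\{t_e/m_e,\,m_e/t_e\}$. Our algorithm does not address it. The factor $O(\log n)$ is already known for multiplicative distortion [18], and follows from standard tools. Minimize this convex objective over all metrics $d$. Then sample, by [19], an ultrametric with $t_e\ge d_e$ and $\mathbb E\,t_e\le O(\log n)\,d_e$ for all $e$. The term of $e$ grows by a factor of at most $t_e/d_e$.

## 4 Extension to Additive Trees

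An *additive metric* is given by the path lengths in a tree with nonnegative edge weights. As in [1], we pass to additive metrics by the reduction of Agarwala *et al.* We use it in the form, due to Cohen-Addad *et al.*, that places no restriction on the ultrametric.

**Theorem 4 ([4, Theorem 6.2], [8, Section 8]).** *A polynomial-time $\alpha$-approximation for the closest ultrametric under the $L_p$ norm yields a polynomial-time $3\alpha$-approximation for the closest additive metric under that norm.*

Together with Theorem 3, this gives the factor $O((\log n)^{1/p})$ for additive metrics.

The reduction can increase the number of distinct distances. As observed in [8, footnote 7], the bound in terms of $k$ claimed in [1] for additive metrics therefore does not follow from the argument given there. Our factor does not involve $k$, so it establishes that bound as well.

## 5 Conclusions and Further Work

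We have obtained the theorem of [1], with a better factor, from two greedy procedures. Making the intervals consistent on paths of at most $L$ edges costs a factor $(L+1)^{1/p}$. Once $L$ is of order $16^p\log n$, turning them into a tree costs only a constant factor, which we have not tried to optimize. The logarithm enters solely through the diameter bound of Claim 1. Whether a constant approximation factor is possible for $1<p<\infty$, as it is for $p=1$ and $p=\infty$, is not settled here.

## References

1. Harb, B., Kannan, S., McGregor, A.: Approximating the best-fit tree under $L_p$ norms. In: APPROX-RANDOM. LNCS 3624, Springer (2005) 123–133
2. Day, W.: Computational complexity of inferring phylogenies from dissimilarity matrices. Bull. Math. Biol. **49** (1987) 461–467
3. Farach, M., Kannan, S., Warnow, T.: A robust model for finding optimal evolutionary trees. Algorithmica **13** (1995) 155–179
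4. Agarwala, R., Bafna, V., Farach, M., Paterson, M., Thorup, M.: On the approximability of numerical taxonomy (fitting distances by tree metrics). SIAM J. Comput. **28** (1999) 1073–1085
5. Ma, B., Wang, L., Zhang, L.: Fitting distances by tree metrics with increment error. J. Comb. Optim. **3** (1999) 213–225
6. Charikar, M., Guruswami, V., Wirth, A.: Clustering with qualitative information. In: FOCS (2003)
7. Ailon, N., Charikar, M.: Fitting tree metrics: Hierarchical clustering and phylogeny. SIAM J. Comput. **40** (2011) 1275–1291
8. Cohen-Addad, V., Das, D., Kipouridis, E., Parotsidis, N., Thorup, M.: Fitting distances by tree metrics minimizing the total error within a constant factor. In: FOCS (2021) 468–479. Cited from the full version, arXiv:2110.02807
9. An, H.-C., Kao, M.-J., Lee, C., Lee, M.-T.: Handling LP-rounding for hierarchical clustering and fitting distances by ultrametrics. arXiv:2504.06700 (2025)
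10. Bar-Yehuda, R., Even, S.: A local-ratio theorem for approximating the weighted vertex cover problem. Ann. Discrete Math. **25** (1985) 27–46
11. Koufogiannakis, C., Young, N.E.: Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. Algorithmica **66** (2013) 113–152
12. Veldt, N.: Correlation clustering via strong triadic closure labeling: Fast approximation algorithms and practical lower bounds. In: ICML (2022)
13. Awerbuch, B.: Complexity of network synchronization. J. ACM **32** (1985) 804–823
14. Alon, N., Karp, R.M., Peleg, D., West, D.: A graph-theoretic game and its application to the $k$-server problem. SIAM J. Comput. **24** (1995) 78–100
15. Yim, J.-H., Gilbert, A.C.: Fitting trees to $\ell_1$-hyperbolic distances. In: NeurIPS (2023). arXiv:2409.01010
16. Abraham, I., Bartal, Y., Neiman, O.: Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. In: SODA (2007). arXiv:cs/0610003
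17. Burkholder, D.L., Gundy, R.F.: Extrapolation and interpolation of quasi-linear operators on martingales. Acta Math. **124** (1970) 249–304
18. Di Summa, M., Pritchard, D., Sanità, L.: Finding the closest ultrametric. Discrete Appl. Math. **180** (2015) 70–80
19. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. **69** (2004) 485–497
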